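# The Inverse of the Symmetrized Discrepancy Is Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetrized discrepancy introduced by Temlyakov, in which the characteristic function of a box is replaced by a product of sign functions. We prove that $Cd\varepsilon^{-2}\ln(1/\varepsilon)$ points in $[0,1]^d$ suffice to make its $L_\infty$ version at most $\varepsilon\le1/2$. For $2^{-d/2}\le\varepsilon\le1/16$ this is optimal up to a factor $C\ln^2(1/\varepsilon)$. For fixed $\varepsilon$, a set of size $O(d)$ can be found deterministically in polynomial time.

In contrast with the star discrepancy, the Monte Carlo method does not attain this order. For small fixed $\varepsilon$ it needs $\asymp d\ln d$ points, and sampling from the best product measure needs $\asymp d\ln\ln d$ points. As an application we show that, for fixed $\varepsilon\le1/16$ and large $p$, the number of points needed for symmetrized $L_p$ discrepancy $\varepsilon$ in the worst dimension is of order $p/\ln p$.

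## 1. Introduction

This paper is devoted to the dependence on the dimension of a discrepancy defined by V. N. Temlyakov [15, Section 5]. For $x,y\in\Omega_d:=[0,1]^d$ let
$$H(x,y):=\prod_{j=1}^dH(x_j,y_j),\qquad J(x):=\int_{\Omega_d}H(x,y)\,dy=\prod_{j=1}^d(2x_j-1),$$
where $H(a,t)=1$ for $t<a$ and $H(a,t)=-1$ otherwise. (The value at $t=a$ is different in [15], which does not affect any $L_p$ norm.) The symmetrized $L_p$ discrepancy of $\xi=\{\xi^1,\dots,\xi^m\}\subset\Omega_d$ is
$$D^s(\xi,m,d)_p:=\Big\|J-\frac1m\sum_{\mu=1}^mH(\cdot,\xi^\mu)\Big\|_{L_p(\Omega_d)} .$$
Points may be repeated. By $N^s(\varepsilon,d)_p$ we denote the least $m$ for which this quantity can be made at most $\varepsilon$. The letters $c,C$ stand for positive absolute constants.

If $\xi\subset(0,1)^d$, the $L_\infty$ norm above is the supremum over all $x$. It is then the worst-case error of the equal-weight cubature formula on the products $\prod_jf_j(y_j)$ of monotone functions $f_j:[0,1]\to[-1,1]$, because each $f_j$ is an average of monotone functions with values $\pm1$. In particular it majorizes the star discrepancy (see [15, (5.1)]).

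Let us recall the situation for the star discrepancy. Heinrich, Novak, Wasilkowski and Woźniakowski [9] proved that $Cd\varepsilon^{-2}$ points suffice for error $\varepsilon$. Hinrichs [10] proved that $cd/\varepsilon$ points are necessary for small $\varepsilon$, and Dick [4] showed that the exponent $2$ cannot be lowered in any bound polynomial in $d$. The upper estimate is attained by random points, whose expected discrepancy is of order $(d/m)^{1/2}$ for $m\ge d$ [6]. Derandomized constructions can be found in [7]. Dick and Pillichshammer [5] gave explicit sets of size $(ed)^{C\ln(e/\varepsilon)}$.

For the symmetrized discrepancy, Temlyakov [15, Corollary 5.1] used his Incremental Algorithm to construct points with
$$D^s(\xi,m,d)_p\le Cp^{1/2}m^{-1/2},\qquad 2\le p<\infty. \tag{1.1}$$
His $L_\infty$ estimate concerns the star discrepancy only. The general Vapnik–Chervonenkis (VC) bound gives $N^s(\varepsilon,d)_\infty\le C\varepsilon^{-2}d\ln(2d)$. We ask: *does linear dependence on the dimension survive symmetrization?* We have not found this question in the literature. The answer is affirmative.

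**Theorem 1.1.** *For all $m,d\ge1$, repeated application of the Incremental Algorithm gives a set $\xi\subset(0,1)^d$ of $m$ points such that*
$$D^s(\xi,m,d)_\infty\le C(d/m)^{1/2}\big(\ln(2+m/d)\big)^{1/2}. \tag{1.2}$$
*Moreover,*
$$\frac{c\,d}{\varepsilon^2\ln(1/\varepsilon)}\le N^s(\varepsilon,d)_\infty\le\frac{C\,d\ln(1/\varepsilon)}{\varepsilon^2}. \tag{1.3}$$
*The upper estimate holds for $0<\varepsilon\le1/2$, and the lower one for $2^{-d/2}\le\varepsilon\le1/16$.*

This method is constructive in the sense of [15], but we claim no polynomial bound for its running time. A second construction has such a bound, at the price of worse dependence on $\varepsilon$.

**Theorem 1.2.** *There is a deterministic algorithm which, given $d$ and $0<\varepsilon\le1/2$, produces a set $\xi\subset(0,1)^d$ of*
$$m\le d\exp\big(C\ln^6(1/\varepsilon)\big)$$
*points with $D^s(\xi,m,d)_\infty\le\varepsilon$. Its running time is polynomial in this bound for $m$. Each coordinate is given as $1/2$ or as $(1\pm e^{-u})/2$ with $u$ a dyadic rational.*

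For small fixed $\varepsilon$ and large $d$, both constructions are better in order than random sampling.

**Theorem 1.3.** (a) *For all $m,d\ge1$, independent uniformly distributed points satisfy*
$$\mathbb E\,D^s(\xi,m,d)_\infty\asymp\min\big(1,(d\ln(2d)/m)^{1/2}\big).$$
(b) *There are absolute constants $d_0,\varepsilon_0>0$ such that the following holds for $d\ge d_0$ and $1/\ln d\le\varepsilon\le\varepsilon_0$. The least $m$ for which $m$ independent samples from some product probability measure on $(0,1)^d$ satisfy $\mathbb E\,D^s(\xi,m,d)_\infty\le\varepsilon$ is $\asymp\varepsilon^{-2}d\ln\ln d$.*

*The constants in $\asymp$ are absolute.*

Estimate (1.1) says that $Cp\varepsilon^{-2}$ points suffice in every dimension. Theorem 1.1 allows us to find the correct dependence on $p$.

**Theorem 1.4.** *There is an absolute constant $p_0$ such that, for $0<\varepsilon\le1/16$ and $\max(p_0,1/\varepsilon)\le p<\infty$,*
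$$\frac{c}{\varepsilon^2\ln(1/\varepsilon)}\,\frac p{\ln p}\le\sup_dN^s(\varepsilon,d)_p\le\frac{C\ln^2(1/\varepsilon)}{\varepsilon^2}\,\frac p{\ln p}.$$

We mention some related work. Restricting $x$ to $\{1/2,1\}^d$ gives the small-bias spaces of Naor and Naor [13]. The lower estimate in (1.3) is an adaptation of the known one for those spaces [2], [1]. Products of arbitrary $\pm1$-valued functions were studied by Watson [18]. For that class linear size is impossible, even if each factor has only two sign changes (Remark 4.1). The order $d\ln d$ also occurs as the VC dimension of boxes on the torus [8]. The main new point of this paper is the removal of $\ln d$ from the upper estimate. We do not determine the correct power of $\ln(1/\varepsilon)$ in (1.3).

In Section 2 we prove (1.2), and in Section 3 we prove Theorem 1.2. Section 4 contains the lower estimate in (1.3) and Theorem 1.4. Random points are treated in Section 5.

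## 2. Constructive Estimate in the Uniform Norm

We use the following case of [15, Theorem 5.1].

**Theorem 2.1 [15].** *Let $X$ be a Banach space with modulus of smoothness at most $\gamma u^2$. Let $\mathcal D^+$ be a subset of its unit ball, and let $f$ lie in the closed convex hull of $\mathcal D^+$. The Incremental Algorithm with schedule $\{\gamma^{1/2}n^{-1/2}\}$ selects, one at a time, elements $\varphi_1,\varphi_2,\ldots\in\mathcal D^+$ such that*
$$\|f-(\varphi_1+\dots+\varphi_m)/m\|\le C\gamma^{1/2}m^{-1/2}.$$

**Lemma 2.1.** *Let $f_1,\dots,f_N$ be measurable functions on a probability space, $|f_i|\le1$. For every $m$ the Incremental Algorithm gives elements $\omega^1,\dots,\omega^m$ of the space with*
$$\max_i\Big|\mathbb Ef_i-\frac1m\sum_{\mu=1}^mf_i(\omega^\mu)\Big|\le C\big(\ln(2N)/m\big)^{1/2}.$$

**Proof.** Take $X=\mathbb R^N$ with the norm $(N^{-1}\sum|z_i|^p)^{1/p}$, where $p=\max(2,\ln N)$. Then $\gamma=(p-1)/2$ and $\max_i|z_i|\le e\|z\|$. Apply Theorem 2.1 to the vectors $(f_i(\omega))_{i=1}^N$ and their mean. ■

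We build the points in generations. The first generation lies at the center of the cube. A point of each later generation is a copy of an earlier point with some of its coordinates moved closer to the boundary.

Denote
$$\tau(t):=2\min(t,1-t),\qquad I(b):=\{t\in(0,1):\tau(t)\ge b\},\qquad n(x,b):=\#\{j:\tau(x_j)\ge b\}.$$
Let $\lambda_b$ be the uniform probability measure on $I(b)$, with $\lambda_1$ the unit mass at $1/2$. If $\tau(x_j)<b$, then $H(x_j,\cdot)$ is constant on $I(b)$. For a set $\xi\subset I(b)^d$ of $m$ points put
$$\Delta_b(\xi,x):=\frac1m\sum_{\mu=1}^mH(x,\xi^\mu)-\int H(x,y)\,d\lambda_b^{\otimes d}(y).$$

Fix $0\le b<b'\le1$ and let $\kappa$ be the uniform probability measure on $I(b)\setminus I(b')$. Then
$$\lambda_b=(1-a)\lambda_{b'}+a\kappa,\qquad b'-b\le a:=\frac{b'-b}{1-b}\le b'. \tag{2.1}$$
A *random descendant* $y$ of $z\in I(b')^d$ is defined as follows. Each index $j$ is put in a set $S$ independently with probability $a$. The coordinates $y_j$, $j\in S$, are drawn independently from $\kappa$, and $y_j:=z_j$ for $j\notin S$.

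**Lemma 2.2.** *For each $x$ there is a number $\theta(x)$, $0\le\theta(x)\le e^{-a\,n(x,b')}$, such that for every $z\in I(b')^d$ the random descendant satisfies*
$$\mathbb E\,H(x,y)=\theta(x)H(x,z).$$

**Proof.** The expectation is the product of the numbers
$$(1-a)H(x_j,z_j)+a\int H(x_j,t)\,d\kappa(t).$$
If $\tau(x_j)\ge b'$, then $x_j$ separates the two halves of $I(b)\setminus I(b')$ and the integral vanishes. If $\tau(x_j)<b'$, then $H(x_j,z_j)=\operatorname{sign}(2x_j-1)$ for all $z_j\in I(b')$. By symmetry of $\kappa$, the integral has the same sign or is zero. In this case the $j$th factor is $H(x_j,z_j)$ times a number in $[1-a,1]$ that does not depend on $z$. ■

Thus the error of the parent generation is damped unless $n(x,b')$ is small, and the parents can be few. The next lemma shows that a small number of parents makes the descendants easy to approximate.

**Lemma 2.3.** *Let $\eta=\{\eta^1,\dots,\eta^M\}\subset I(b')^d$, and let $m,Q\ge1$ and $1\le n\le d$ be integers. One can construct a set $\xi\subset I(b)^d$ of $m$ points such that, for all $x$ with $n(x,b)\le n$,*
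$$|\Delta_b(\xi,x)-\theta(x)\Delta_{b'}(\eta,x)|\le C\Big(\frac{M+n\ln(2dQ/n)}m\Big)^{1/2}+\frac{8an}Q. \tag{2.2}$$

**Proof.** Consider the probability space of triples $(\nu,S,y)$, where $\nu$ is uniform in $\{1,\dots,M\}$ and $y$ is a random descendant of $\eta^\nu$.

*Step 1.* Let $\pi_j$ be the average of $\kappa$ and the empirical measure of $\eta_j^1,\dots,\eta_j^M$. Divide $[0,1]$ into at most $Q+1$ classes according to the value of $\lfloor Q\pi_j((0,t))\rfloor$, and fix a representative of each class.

If $s<t$ are in one class, then $H(s,\cdot)$ and $H(t,\cdot)$ differ only on $[s,t)$, and $\pi_j([s,t))<1/Q$. The union of all such intervals for one class is an increasing union of a sequence of them, or is empty. Hence its $\pi_j$-measure is at most $1/Q$.

*Step 2.* Choose a set $A$ of $n$ indices and one class for each $j\in A$. Let $x_j^*$ be its representative and $U_j$ the union from Step 1. Define
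$$G:=\prod_{j\in S\cap A}H(x_j^*,y_j)H(x_j^*,\eta_j^\nu),$$
and let $E$ be the event that $y_j\in U_j$ or $\eta_j^\nu\in U_j$ for some $j\in S\cap A$. Then
$$\mathbb P(E)\le\sum_{j\in A}2a\,\pi_j(U_j)\le2an/Q.$$
Apply Lemma 2.1 to all functions $\chi_E$ and $s(\nu)G$, where $s\in\{-1,1\}^M$ and all choices of $A$ and of the classes are allowed. Their number is at most
$$(2^M+1)(ed/n)^n(Q+1)^n.$$
We get $m$ triples which integrate each of these functions with error at most $e_0$, where $e_0$ has the form of the first term in (2.2). Let $\xi$ consist of their $y$-components.

*Step 3.* Let $n(x,b)\le n$. Take $A$ containing all $j$ with $\tau(x_j)\ge b$, take the classes of the $x_j$, and set $s(\nu):=H(x,\eta^\nu)$. We have
$$H(x,y)=s(\nu)\prod_{j\in S\cap A}H(x_j,y_j)H(x_j,\eta_j^\nu),$$
so $|H(x,y)-s(\nu)G|\le2\chi_E$. Therefore the mean of $H(x,\cdot)$ over $\xi$ differs from $\mathbb EH(x,y)$ by at most $3e_0+4\mathbb P(E)$. Finally, Lemma 2.2 and (2.1) give
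$$\mathbb EH(x,y)-\int H(x,\cdot)\,d\lambda_b^{\otimes d}=\theta(x)\Delta_{b'}(\eta,x).\qquad■$$

**Lemma 2.4.** *Let $r\ge2$ be an integer and $b(r):=\min(1,r^7/d)$. One can construct a set $\eta(r)\subset I(b(r))^d$ of $\lceil d/r^3\rceil$ points such that*
$$|\Delta_{b(r)}(\eta(r),x)|\le C_1/r\qquad\text{whenever}\quad n(x,b(r))\le d/r^6,$$
*with an absolute constant $C_1$.*

**Proof.** If $r^7\ge d$, we put all points at the center, and the error is zero. It remains to pass from $r^2$ to $r$ when $r^7<d$. Apply Lemma 2.3 with
$$b=b(r),\quad b'=b(r^2),\quad\eta=\eta(r^2),\quad M=n=\lceil d/r^6\rceil,\quad m=\lceil d/r^3\rceil,\quad Q=r^9.$$
Here $n\le2d/r^6$ and $a\le r^{14}/d$. The right side of (2.2) is at most
$$C(r^{-3}\ln r)^{1/2}+16/r\le C_2/r,$$
where $C_2$ does not depend on $C_1$.

We now estimate $\theta(x)|\Delta_{b'}(\eta,x)|$. It is zero if $b'=1$, and it is at most $C_1/r^2$ if $n(x,b')\le d/r^{12}$. In the remaining case $a\ge r^{14}/(2d)$, and Lemma 2.2 bounds it by $2e^{-r^2/2}\le2/r$. The total error is at most $(C_2+2+C_1/2)/r$, so we can take $C_1=2C_2+4$. ■

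**Proof of the upper estimates in Theorem 1.1.** Let $r:=2+\lfloor m/d\rfloor$. Apply Lemma 2.3 with
$$b=0,\qquad b'=b(r),\qquad\eta=\eta(r),\qquad n=d,\qquad Q=r^8.$$
Then $M\le d$ and $a=b'\le r^7/d$. The same three cases as above give
$$\theta(x)|\Delta_{b'}(\eta,x)|\le\max(C_1/r,\,2e^{-r}).$$
Hence for every $x$
$$|\Delta_0(\xi,x)|\le C(d\ln r/m)^{1/2}+C/r.$$
Since $1/r\le r^{-1/2}\le(d/m)^{1/2}$, we obtain (1.2). The upper estimate in (1.3) follows. ■

## 3. Construction in Polynomial Time

We first discretize the coordinates. Let $0<\delta\le1/2$ and $L:=\ln(1/\delta)$. Suppose that $0=u_0<u_1<\dots<u_T$ satisfy
$$u_T\ge L,\qquad\rho_i:=u_i-u_{i-1}\le\delta(u_{i-1}+1/d). \tag{3.1}$$
We will use the coordinate values $1/2$ and
$$t(i,s):=(1+se^{-u_i})/2,\qquad1\le i\le T,\quad s=\pm1.$$
It suffices to consider those $x$ which have no coordinate equal to one of these values. For such an $x$ denote
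$$A_i:=\{j:\tau(x_j)>1-e^{-u_i}\},\qquad U:=\sum_{i=1}^T\rho_i|A_i|,$$
and let $\sigma_j:=\operatorname{sign}(2x_j-1)$, $\sigma:=\prod_j\sigma_j$. Then $A_1\supset A_2\supset\cdots$ and
$$\sigma_jH(x_j,1/2)=1,\qquad\sigma_jH(x_j,t(i,s))=\begin{cases}1,&j\notin A_i,\\-\sigma_js,&j\in A_i.\end{cases} \tag{3.2}$$

**Lemma 3.1.** *Under assumption (3.1) we have $|\sigma J(x)-e^{-U}|\le\delta$.*

**Proof.** Write $\sigma J(x)=e^{-V}$, where $V=\sum_jv_j$ and $v_j:=-\ln(1-\tau(x_j))$. Let $v_j'$ be the largest $u_i$ smaller than $v_j$, or zero if there is none. Then $U=\sum_jv_j'\le V$.

If some $v_j>u_T$, then $U\ge L$, and both $e^{-U}$ and $e^{-V}$ lie in $[0,\delta]$. Otherwise $v_j\le(1+\delta)v_j'+\delta/d$ for all $j$, and
$$0\le e^{-U}-e^{-V}\le\delta(U+1)e^{-U}\le\delta.\qquad■$$

We need two known tools. The first is the explicit lossless expander of Capalbo, Reingold, Vadhan and Wigderson [3, Section 7], which we state in terms of graphs.

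**Theorem 3.1 [3].** *There is an absolute constant $C_0\ge1$ with the following property. Let $M<N$ be powers of two and $0<\zeta\le1/2$. There is a bipartite multigraph with $N$ left vertices, $M$ right vertices and left degree*
$$g\le\exp\big(C_0\ln^3(2\zeta^{-1}\log_2(N/M))\big)$$
*in which every set $A$ of left vertices with $g|A|/M\le\zeta/C_0$ has at least $(1-\zeta)g|A|$ neighbors. It can be constructed deterministically in time polynomial in $N$, $g$ and $1/\zeta$.*

The second is the expander product of Impagliazzo, Nisan and Wigderson [12]. By a *list* we mean a sequence whose length is a power of two, with the uniform probability on its entries.

**Lemma 3.2.** *Given lists $\mathcal U,\mathcal V$ and $0<\lambda\le1/2$, one can construct a list $\mathcal U\circ\mathcal V$ of pairs $(u,v)$ of length at most $\lambda^{-C}\max(|\mathcal U|,|\mathcal V|)$, with both marginals uniform, such that*
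$$|\mathbb Ef(u)g(v)-\mathbb Ef\,\mathbb Eg|\le\lambda\qquad\text{whenever}\quad|f|,|g|\le1.$$

**Proof.** Repeat both lists to a common length $4^s\le2\max(|\mathcal U|,|\mathcal V|)$. Index them by the vertices of the explicit $8$-regular Margulis–Gabber–Galil graph on $(\mathbb Z/2^s\mathbb Z)^2$. Its nontrivial eigenvalues have modulus at most $5\sqrt2$ (see [11, Section 8]). Take the pairs of endpoints of all walks of length $l$, where $l$ is minimal with $(5\sqrt2/8)^l\le\lambda$. ■

**Proof of Theorem 1.2.** A point will be described by sets $W_i\subset\{1,\dots,d\}$ and signs $s_i$. Its $j$th coordinate is $t(i,s_i)$, where $i$ is the first index with $j\in W_i$, and it is $1/2$ if there is no such index.

Call $i$ a *hit* if $W_i\cap A_i\ne\emptyset$, and a *multiple hit* if $|W_i\cap A_i|\ge2$. Points without hits will reproduce $J(x)$. For almost all other points the first hit isolates one coordinate, as in the method of [16], and their contributions will cancel.

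Let $w_0$ be a sufficiently large power of four. Denote
$$\delta:=1/w_0,\qquad\zeta:=\delta^{1/2},\qquad w_k:=2^kw_0,$$
$$R_0:=1,\qquad R_{k+1}:=2^{w_k},\qquad\Lambda_k:=\lceil\exp(C_0\ln^3(2w_k^2))\rceil .$$

*Step 1. The grid and the sets.* Suppose that $u_{i-1}<L$ has been defined. Assign $i$ to *block* $k$ if $R_k\le1+du_{i-1}<R_{k+1}$. Let $M_i$ be the least power of two with
$$M_i\ge\frac{\Lambda_k}{\delta(u_{i-1}+1/d)}.$$
We construct a bipartite graph with left vertices $1,\dots,d$ and $M_i$ right vertices. If $M_i\ge d$, we take a matching. Otherwise we use Theorem 3.1 with $d\le N<2d$ and discard the extra left vertices. Since $N/M_i\le R_{k+1}$ and $1/\zeta\le w_k$, the left degree $g_i$ is at most $\Lambda_k$.

Put $\rho_i:=g_i/M_i$ and $u_i:=u_{i-1}+\rho_i$. Then
$$\frac\delta{2\Lambda_k}(u_{i-1}+1/d)\le\rho_i\le\delta(u_{i-1}+1/d).$$
We stop at the first $T$ with $u_T\ge L$, so (3.1) holds. The nonempty blocks are $0,\dots,K$ for some $K$. Each step in block $k$ multiplies $1+du$ by at least $1+\delta/(2\Lambda_k)$. Hence the number $T_k$ of indices in block $k$, and the $M_i$ of this block, satisfy
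$$T_k\le3\Lambda_kw_k^2,\qquad M_i\le2\Lambda_kw_k\,d/R_k. \tag{3.3}$$

Let $\mathcal W_i$ be the list of neighborhoods of the $M_i$ right vertices. Put $\alpha_i:=\rho_i|A_i|$. A random $W_i\in\mathcal W_i$ has $\mathbb E|W_i\cap A_i|\le\alpha_i$. If $\alpha_i\le\zeta/C_0$, the expansion property therefore gives
$$(1-\zeta)\alpha_i\le\mathbb P(i\text{ is a hit})\le\alpha_i,\qquad\mathbb P(i\text{ is a multiple hit})\le\zeta\alpha_i. \tag{3.4}$$

*Step 2. Independent sets.* Suppose for the moment that the $W_i\in\mathcal W_i$ are independent. Let $q$ be the probability that there is no hit, and $\beta$ the probability that the first hit exists and is multiple. We claim that
$$|q-e^{-U}|+\beta\le C\delta^{1/3}. \tag{3.5}$$
Since the $A_i$ decrease, (3.1) gives
$$\alpha_i\le\delta(u_{i-1}|A_i|+1)\le\delta(\alpha_1+\dots+\alpha_{i-1}+1).$$
Let $l$ be the first index with $U_l:=\alpha_1+\dots+\alpha_l\ge L$, and let $l:=T$ if there is none. For $i\le l$ and large $w_0$ we have $\alpha_i\le\delta(L+1)\le\zeta/C_0$. In particular $U_l\le L+1$.

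By (3.4), an index $i\le l$ fails to be a hit with probability within $2\zeta\alpha_i$ of $e^{-\alpha_i}$. Thus the probability of no hit up to $l$ is within $2\zeta(L+1)$ of $e^{-U_l}$. The probability of a multiple hit up to $l$ is at most $\zeta(L+1)$. This proves (3.5) if $l=T$. If $l<T$, we use in addition that $e^{-U}\le e^{-U_l}\le\delta$.

Let $q_k$ and $\beta_k$ be the same two probabilities for the indices of block $k$ alone. Then
$$q=q_0\cdots q_K,\qquad\beta=\sum_{k=0}^Kq_0\cdots q_{k-1}\beta_k. \tag{3.6}$$

*Step 3. One block.* Let $h:=\lceil\log_2T_k\rceil$. Combine the lists $\mathcal W_i$ of block $k$, in their natural order, along a binary tree of depth $h$. At each node use Lemma 3.2 with $\lambda=3^{-h}/w_k$. Call the result $\Pi_k$.

For a range of indices let $Y$ be the indicator of "no hit" and $Z$ the indicator of "the first hit is multiple". When two adjacent ranges are joined,
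$$Y=Y'Y'',\qquad Z=Z'+Y'Z''.$$
If the four means on the right are within $e'$ of their values for independent sets, then the two on the left are within $3e'+\lambda$ of theirs. Consequently, on $\Pi_k$,
$$|\mathbb EY-q_k|\le1/w_k,\qquad|\mathbb EZ-\beta_k|\le1/w_k. \tag{3.7}$$

Applying the same tree to $T_k$ copies of the list $(1,-1)$, we get a list $\Sigma_k$ of sign vectors $(s_i)$, with $i$ in block $k$. By the same induction, every nonempty product of distinct $s_i$ has mean at most $1/w_k$ in modulus.

*Step 4. Joining the blocks.* Let $\Gamma_{K+1}$ consist of one empty entry. For $k=K,\dots,0$ define
$$\Gamma_k:=(\Pi_k\circ\Gamma_{k+1})\times\Sigma_k,$$
where $\lambda=1/w_k$ in the product $\circ$. An entry $\gamma\in\Gamma_k$ specifies $W_i$ and $s_i$ for the blocks $k,\dots,K$, and hence a point $y(\gamma)$. Our set is $\xi:=\{y(\gamma):\gamma\in\Gamma_0\}$. It does not depend on $x$.

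Let $F_k$ be the mean of $\sigma H(x,y(\gamma))$ over $\Gamma_k$, so that $F_{K+1}=1$. Fix an entry of $\Pi_k\circ\Gamma_{k+1}$, with second component $\gamma'$.

Suppose that block $k$ has no hit. A coordinate $j\in W_i$, with $i$ in this block, lies outside $A_i$ and outside all later $A_{i'}$. By (3.2), $H(x,y(\gamma))=H(x,y(\gamma'))$ for every choice of signs in $\Sigma_k$.

Suppose next that the first hit in block $k$ is $i$, and that $W_i\cap A_i=\{j\}$. Then $j$ belongs to no earlier $W_{i'}$ of the block, because $A_i\subset A_{i'}$. By (3.2), the sign $s_i$ occurs exactly once in the product $\sigma H(x,y(\gamma))$. The mean of this product over $\Sigma_k$ is thus at most $1/w_k$ in modulus.

In all cases, the mean over $\Sigma_k$ differs from $Y\sigma H(x,y(\gamma'))$ by at most $Z+1/w_k$. Lemma 3.2 and (3.7) now give
$$|F_k-q_kF_{k+1}|\le\beta_k+4/w_k.$$
Iterating and using (3.6), we get $|F_0-q|\le\beta+8\delta$. Together with (3.5) and Lemma 3.1 this yields
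$$D^s(\xi,|\Gamma_0|,d)_\infty\le C\delta^{1/3}.$$
The right side is at most $\varepsilon$ for a suitable $w_0\asymp\varepsilon^{-3}$.

*Step 5. The number of points.* By (3.3), the depth in Step 3 is at most $C\ln^3w_k$. Hence, with $E_k:=\exp(C\ln^6w_k)$ and $C$ independent of $w_0$,
$$|\Gamma_K|\le E_K\,d/R_K,\qquad|\Gamma_k|\le E_k\max(d/R_k,|\Gamma_{k+1}|),\quad k<K.$$
For large $w_0$ we have $R_{k+1}/R_k\ge2^{w_k/2}\ge E_{k+1}$ for all $k\ge0$. Downward induction gives $|\Gamma_k|\le E_kd/R_k$, so the losses of different blocks do not accumulate. In particular
$$|\Gamma_0|\le E_0d\le d\exp(C\ln^6(1/\varepsilon)).$$
All intermediate lists have length at most $|\Gamma_0|$, and $g_i\le M_i$. Also $w_K\le\max(w_0,2\log_2(1+dL))$, so by (3.3) the number $T$ is bounded by a polynomial in $E_0d$. The same is therefore true of the running time. ■

## 4. Lower Estimates and the $L_p$ Discrepancy

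The lower estimates of this section rest on a theorem of Alon.

**Theorem 4.1 [1].** *Let $B$ be a real $N\times N$ matrix with $|b_{kk}|\ge1/2$ and $|b_{kl}|\le\alpha$ for $k\ne l$, where $1/(2\sqrt N)\le\alpha<1/4$. Then*
$$\operatorname{rank}B\ge\frac{c\ln N}{\alpha^2\ln(1/\alpha)}.$$

**Lemma 4.1.** *Let $2^{-d/2}\le\varepsilon\le1/16$ and $d\log_2(4d/\varepsilon)<p\le\infty$. Suppose that $F=\sum_{\mu=1}^mc_\mu H(\cdot,\xi^\mu)$, with real $c_\mu$, satisfies $\|F-J\|_p\le\varepsilon$. Then $m\ge cd/(\varepsilon^2\ln(1/\varepsilon))$.*

**Proof.** The set $E:=\{|F-J|>2\varepsilon\}$ has measure at most $2^{-p}$. Let $\gamma:=\varepsilon/(2d)$. Choose $a_j^0\in[1-\gamma,1]$ and $a_j^1\in[1/2,1/2+\gamma]$ independently and uniformly, and put $x(z):=(a_j^{z_j})_{j=1}^d$ for $z\in\{0,1\}^d$. The probability that some $x(z)$ lies in $E$ is at most $2^d\gamma^{-d}2^{-p}<1$. Fix a choice for which none does.

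We have $J(x(0))\ge1-\varepsilon$, and $|J(x(z))|\le\varepsilon$ for $z\ne0$. With addition modulo $2$,
$$H(x(z+z'),y)=H(x(0),y)H(x(z),y)H(x(z'),y).$$
Hence the matrix $(F(x(z+z')))_{z,z'}$ has rank at most $m$. Its diagonal entries are at least $1-3\varepsilon$, and its other entries are at most $3\varepsilon$ in modulus. It remains to apply Theorem 4.1. ■

The case $p=\infty$ completes the proof of Theorem 1.1.

**Proof of Theorem 1.4.** We have $\|J\|_p=(p+1)^{-d/p}$. If this is at most $\varepsilon$, then the two points $(0,\frac12,\dots,\frac12)$ and $(1,\frac12,\dots,\frac12)$ suffice, because their contributions cancel almost everywhere. Otherwise $d<p\ln(1/\varepsilon)/\ln p$, and the upper estimate follows from (1.3).

For the lower estimate take $d:=\lfloor p/(3\log_2p)\rfloor$. For large $p$ we have $2^{-d/2}\le1/p\le\varepsilon$ and $4d/\varepsilon<p^3$, so Lemma 4.1 applies. ■

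We record a simple packing estimate. An $\ell_1$ ball of radius $s$ has volume $(2s)^d/d!$. Therefore $[0,1/2]^d$ contains at least $d!/(4s)^d$ points $x^k$ with mutual $\ell_1$ distances at least $s$. For $k\ne l$ they satisfy
$$0\le\int_{\Omega_d}H(x^k,y)H(x^l,y)\,dy=\prod_{j=1}^d(1-2|x_j^k-x_j^l|)\le e^{-2s}. \tag{4.1}$$

**Remark 4.1.** Theorem 1.1 fails if two sign changes are allowed in each coordinate. Suppose that a cubature formula with $m$ nodes and real weights has error at most $1/16$ on all functions $H(x,\cdot)H(x',\cdot)$. Apply it to the products $H(x^k,\cdot)H(x^l,\cdot)$ from (4.1) with $s=2$. The resulting matrix has rank at most $m$, diagonal entries at least $15/16$, and other entries at most $1/8$ in modulus. By Theorem 4.1, $m\ge cd\ln d$ for large $d$.

## 5. The Discrepancy of Random Points

We use Talagrand's minoration for sums with independent random signs $r_\mu$.

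**Theorem 5.1 [14].** *If $t^1,\dots,t^N\in\mathbb R^m$, $N\ge2$, satisfy $\|t^k\|_\infty\le b$ and $\|t^k-t^l\|_2\ge a$ for $k\ne l$, then*
$$\mathbb E\max_k\sum_{\mu=1}^mr_\mu t_\mu^k\ge c\min\big(a(\ln N)^{1/2},a^2/b\big).$$

**Lemma 5.1.** *Let $\pi$ be a probability measure on $(0,1)^d$. Let $x^1,\dots,x^N\in\Omega_d$, $N\ge2$, satisfy*
$$0\le\int H(x^k,\cdot)H(x^l,\cdot)\,d\pi\le1/2,\qquad k\ne l.$$
*Then $m$ independent samples from $\pi$ have $\mathbb ED^s(\xi,m,d)_\infty\ge c\min(1,(\ln N/m)^{1/2})$.*

**Proof.** Discarding some of the $x^k$, we may assume that $N\le\max(2,e^{m/16})$. Let $\eta$ be an independent copy of $\xi$, and put $t_\mu^k:=H(x^k,\xi^\mu)-H(x^k,\eta^\mu)$. By symmetry,
$$2m\,\mathbb ED^s(\xi,m,d)_\infty\ge\mathbb E\max_k\sum_\mu r_\mu t_\mu^k.$$
For $k\ne l$, the functions $H(x^k,\cdot)$ and $H(x^l,\cdot)$ differ on a set of $\pi$-measure between $1/4$ and $1/2$. With probability at least $3/8$, exactly one of $\xi^\mu,\eta^\mu$ lies in this set, and then $|t_\mu^k-t_\mu^l|=2$.

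By Hoeffding's inequality, $\|t^k-t^l\|_2^2<m/2$ has probability at most $e^{-m/8}$. So with probability at least $1-e^{-1/8}$, all pairs are at distance at least $(m/2)^{1/2}$. On this event we apply Theorem 5.1 with $b=2$. ■

**Proof of Theorem 1.3(a).** Estimate (4.1) with $s=1/2$ provides $N\ge\max(2,d!/2^d)$ points for Lemma 5.1, and $\ln N\ge cd\ln(2d)$. This gives the lower estimate.

On any $v$ points the functions $H(x,\cdot)$ form at most $(v+1)^d$ sign patterns. Their VC dimension is therefore at most $Cd\ln(2d)$. The upper estimate follows from the standard bound $C(v/m)^{1/2}$ for the expected uniform deviation over a class of VC dimension $v$ (see [17, Section 8.3]). ■

**Proof of Theorem 1.3(b).** We begin with the upper estimate. Take $\delta=\varepsilon/2$ and $1+du_i=(1+\delta)^i$ in (3.1), with $T\le C\ln^2d$. In each coordinate put mass $(e^{-u_{i-1}}-e^{-u_i})/2$ at each of the points $t(i,\pm1)$, and the remaining mass at $1/2$. By (3.2), the product measure $\pi$ satisfies
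$$\sigma\int H(x,\cdot)\,d\pi=e^{-U}.$$
The functions $H(x,\cdot)$ have at most $(2T+2)^d$ distinct restrictions to the support of $\pi$. Lemma 3.1 and Hoeffding's inequality give
$$\mathbb ED^s(\xi,m,d)_\infty\le\varepsilon/2+C(d\ln\ln d/m)^{1/2},$$
as required.

For the lower estimate, suppose that $\pi=\pi_1\times\dots\times\pi_d$ gives expected discrepancy at most $\varepsilon\le1/16$. Put $\Phi_j(t):=\pi_j((0,t))$. By Jensen's inequality, $|\int H(x,\cdot)\,d\pi-J(x)|\le1/16$ for every $x$. Taking $x_j=t$ for $j\in A$ and $x_j=0$ otherwise, we get
$$\Big|\prod_{j\in A}(1-2\Phi_j(t))-(1-2t)^{|A|}\Big|\le\frac1{16}\qquad\text{for all }A\subset\{1,\dots,d\}. \tag{5.1}$$

Let $t=32^{-i}$, where $1\le i\le s:=\lfloor\log_{32}d^{1/2}\rfloor$. The case $|A|=1$ shows that $\Phi_j(t)\le1/16$. If $1/t$ indices had $\Phi_j(t)<t/4$, the two terms in (5.1) would be at least $1/2$ and at most $e^{-2}$, respectively. If $1/(8t)$ indices had $\Phi_j(t)>4t$, they would be at most $e^{-1}$ and at least $3/4$. Both cases contradict (5.1).

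Thus, apart from at most $4d^{1/2}$ indices $j$,
$$32^{-i}/4\le\Phi_j(32^{-i})\le4\cdot32^{-i},\qquad i=1,\dots,s.$$
For each of the remaining $n\ge d/2$ indices, these $s$ values of $\Phi_j$ are at mutual distances at least $d^{-1/2}/8$.

Take a maximal family of words in $\{1,\dots,s\}^n$ in which any two differ in at least $n/2$ places. It has $N\ge s^n/(2^ns^{n/2})$ elements, so $\ln N\ge cd\ln\ln d$ for large $d$. To a word $(i_j)$ assign the point with coordinates $32^{-i_j}$ at these $n$ indices and $0$ at the others. Two different points $x,x'$ of this kind satisfy
$$0\le\int H(x,\cdot)H(x',\cdot)\,d\pi=\prod_{j=1}^d\big(1-2|\Phi_j(x_j)-\Phi_j(x_j')|\big)\le\exp(-d^{1/2}/16)\le\frac12 .$$
Lemma 5.1 gives $\varepsilon\ge c\min(1,(d\ln\ln d/m)^{1/2})$. If $\varepsilon_0$ is small enough, this implies $m\ge c\varepsilon^{-2}d\ln\ln d$. ■
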